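# A phase transition in the local convergence of ADMM for wavelet-based LASSO median regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The wavelet-based LASSO for functional linear quantile regression is computed by the alternating direction method of multipliers (ADMM), but its error bounds concern the exact minimizer. We study the accuracy of the iterates. Consider median regression with a fixed number of coefficients, a bounded regular design, and a symmetric, positive, Lipschitz error density $f$. Let the LASSO parameter be $O(1/n)$, or $O(n^{-1/2})$ if no penalized coefficient vanishes. Start ADMM, with augmentation parameter $\varrho$, from a zero multiplier and a fixed point near, but not at, the truth. For $1\ll l\ll\sqrt n$ the iterates oscillate, and their amplitude at step $l$ has a phase transition at $\varrho=2f(0)/3$. Above this value, the largest error in the fitted values over one period is asymptotic to $1/(2\varrho l)$. The constant does not depend on the design, the error law or the starting point. At or below this value, the amplitude has order $l^{-1/4-f(0)/(2\varrho)}$, up to sampling error. In the first phase, order $\sqrt n$ iterations are therefore needed before the iterates remain root-$n$ accurate. That many also suffice, at any quantile level and from any fixed start.

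**KEYWORDS** Quantile regression; wavelets; LASSO; ADMM; lower bound; phase transition

## 1. Introduction

Many studies relate a scalar outcome to a curve, such as a brain signal recorded over time. Expanding the curve in wavelets and penalizing the coefficients reduces this to a LASSO problem [1]. Wang et al. [2] combined the reduction with the quantile loss [3], which tolerates heavy-tailed errors. They gave a convergence rate for the minimizer, which is the root-$n$ rate when the number of wavelets is fixed. They computed the estimator by ADMM [4] with a fixed augmentation parameter $\varrho=1.2$. ADMM is a standard choice for penalized quantile regression [5,6].

A user receives an iterate rather than the minimizer, so it is natural to ask how far the rate in [2] extends to the iterates. Existing theory does not settle this. For general convex problems, the ADMM residual after $l$ steps is $O(l^{-1/2})$ [7], and specially constructed problems show that the exponent is sharp [8,9]. For piecewise linear problems, ADMM and related methods converge linearly [10,11], but the constants depend on the data set and may deteriorate with $n$. For a primal-dual method, Lu and Yang [12] show that near-degeneracy governs a slow stage that precedes linear convergence. Quantile regression is nearly degenerate, because many residuals lie close to zero. On the other hand, random errors smooth the loss, and Shen et al. [13] use this to show that a subgradient method reaches statistical accuracy in logarithmically many steps. To our knowledge, no published result gives the exact rate of ADMM between the start and the level of the sampling error.

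In this article we find that rate for median regression with symmetric errors, in fixed dimension, from a start in a fixed neighbourhood of the truth. Under the conditions on the design, density and penalty in Section 3, the error in the fitted values oscillates with amplitude

$$
\begin{cases}
\dfrac{1+o_p(1)}{2\varrho l}, & \varrho>\tfrac23 f(0),\\[2mm]
\text{of order } l^{-1/4-f(0)/(2\varrho)}, & \varrho\le\tfrac23 f(0),
\end{cases}
$$

until it approaches the sampling error. The lower bounds hold for each fixed model satisfying the conditions. The value of $\varrho$ in [2] lies in the first phase for all three symmetric error laws simulated there.

Three tools in the proof are borrowed. On subspaces, a Douglas–Rachford step is a damped rotation [14]. Near-identity changes of variable simplify slowly varying recurrences [15]. A repeatedly clipped sum, the stop operator of hysteresis theory, satisfies an energy inequality [16]. What is new is the rate obtained when the errors make the rotation angle shrink with $l$, and the proof that hysteresis holds the amplitude at an exact threshold.

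Section 2 describes the estimator and the algorithm. Section 3 states the results, and Section 4 applies them to tuning and termination. Section 5 concludes. Proofs are in the Appendices.

## 2. Wavelet-based LASSO and its computation

### 2.1. The model in the wavelet domain

Let $y_i=q_i^{\mathrm T}\vartheta+\int z_i(t)\eta(t)\,\mathrm dt+\varepsilon_i$, where $q_i$ holds the intercept and the scalar covariates. Suppose that $\eta$ lies in the span of $m$ orthonormal wavelets. Collect $q_i$ and the $m$ wavelet coefficients of $z_i$ in $x_i\in\mathbb R^p$, the $i$-th row of a matrix $X$. Then $y=X\beta^*+\varepsilon$, and the estimator is

$$
\hat\beta\in\operatorname{argmin}_\beta\ \frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i^{\mathrm T}\beta)+\lambda\operatorname{pen}(\beta).\tag{1}
$$

Here $\rho_\tau(r)=r(\tau-1\{r\le0\})$, and $\operatorname{pen}$ is the $L_1$ norm of the wavelet coordinates. We write $|\cdot|$ for the Euclidean norm and put $\|w\|_X=\max_i|x_i^{\mathrm T}w|$.

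### 2.2. ADMM algorithm

Fix $\varrho>0$ and a starting value $\beta^0$, and set $u^0=0$. The iteration is

$$
\begin{aligned}
r^{l+1}&=\operatorname{argmin}_r\ \textstyle\sum_i\rho_\tau(r_i)+\frac\varrho2|y-r-X\beta^l+u^l|^2,\\
\beta^{l+1}&=\operatorname{argmin}_\beta\ n\lambda\operatorname{pen}(\beta)+\tfrac\varrho2|y-r^{l+1}-X\beta+u^l|^2,\\
u^{l+1}&=u^l+y-r^{l+1}-X\beta^{l+1}.
\end{aligned}\tag{2}
$$

This is the standard scaled form from [4]. The display in [2, Section 4] mixes the scaled and unscaled multipliers and has $r^l$ in the second step. We treat these as misprints.

## 3. Theoretical properties

We let $n\to\infty$ under the following assumptions.

A1. The errors are i.i.d. with distribution function $F$, where $F(0)=\tau$. Their density $f$ is positive and Lipschitz on $\mathbb R$.

A2. Both $p$ and $\beta^*$ are fixed. The rows $x_i$ are nonrandom and uniformly bounded, and the eigenvalues of $X^{\mathrm T}X/n$ are bounded away from zero.

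A3. $\lambda=O(n^{-1/2})$.

A4. $\tau=1/2$ and $f$ is symmetric.

A5. Either $\lambda=O(1/n)$, or no penalized coordinate of $\beta^*$ is zero.

A6. For each $\delta>0$ there is $\pi_\delta>0$ such that, for large $n$, every row has at least $\pi_\delta n$ rows within distance $\delta$.

The assumptions of [2] also bound the dimension. If $\|z_i\|_2\le M$, the Gram matrix of the wavelet coefficients has trace at most $M^2$, so its eigenvalues can all exceed $c_1$ only when $m\le M^2/c_1$.

The condition on $\lambda$ in [2] is A3 if the loss is averaged, as in their proof. If the loss is summed, as in their definition, it becomes $\lambda=O(n^{-3/2})$, and then A5 holds for every $\beta^*$. Assumption A6 holds almost surely when the rows are an i.i.d. sample from a bounded distribution.

Define

$$
c=\frac{f(0)}\varrho,\qquad a=\frac14+\frac c2,\qquad T_l=\big\lceil2\pi\sqrt{l/c}\,\big\rceil,\qquad M_l=\max_{l\le k\le l+T_l}\|\beta^k-\beta^*\|_X .
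$$

The oscillation has period about $T_l$, and $M_l$ is its amplitude. A single iterate can be much closer to the truth than $M_l$.

**Theorem 3.1:** *Suppose A1–A6 hold. There is $t_0>0$, independent of $n$, with the following property. Fix $\beta^0$ with $0<t:=|\beta^0-\beta^*|\le t_0$, and let $l_n\to\infty$ and $l_n\le L_n=o(\sqrt n)$.*

*(i) If $\varrho>2f(0)/3$, then*

$$
\max_{l_n\le l\le L_n}|2\varrho\,l\,M_l-1|\to0\quad\text{in probability.}
$$

*(ii) If $\varrho\le2f(0)/3$, there are a constant $C$ and a variable $Y=O_p(n^{-1/2}\log n)$ such that, with probability tending to one,*

$$
C^{-1}t\,l^{-a}-Y\le M_l\le Ct\,l^{-a}+Y\qquad(l_n\le l\le L_n).
$$

The proof is in Appendix 2, and its mechanism is as follows. Each observation carries a multiplier that adds up its past residuals and is clipped at $\pm1/(2\varrho)$. After $l$ steps, the unclipped observations are roughly those with $|\varepsilon_i|<1/(2\varrho l)$. They act on the iterate as a weakening spring, which gives an oscillation of amplitude $l^{-a}$. If $a<1$, this amplitude eventually reaches $1/(2\varrho l)$. Residuals of clipped observations then start to change sign, which damps the oscillation just enough to keep it at that level.

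The next theorem covers all later iterations. It needs neither symmetry nor a nearby start. Let $d^l=X(\beta^{l+1}-\beta^l)+u^{l+1}-u^l$, and write $\|d\|_n=|d|/\sqrt n$.

**Theorem 3.2:** *Suppose A1–A3 hold, and fix any $\tau\in(0,1)$, $\varrho>0$ and $\beta^0$. For each $\delta>0$ there is $C$ such that, for large $n$ and with probability at least $1-\delta$, all $l\ge1$ satisfy*

$$
|\beta^l-\beta^*|\le C\big(\|d^l\|_n^{2/3}+n^{-1/2}\big),\qquad \|d^l\|_n^{2/3}\le C\big(l^{-1}+n^{-1/2}\big).
$$

Let $\mathcal N(\epsilon)$ be the first $l$ such that $\|\beta^k-\beta^*\|_X\le\epsilon$ for every $k\ge l$.

**Corollary 3.3:** *In the setting of Theorem 3.1, let $\epsilon=\epsilon_n\to0$. In case (i), if $\sqrt n\,\epsilon\to\infty$, then $2\varrho\epsilon\,\mathcal N(\epsilon)\to1$ in probability. In case (ii), if $\sqrt n\,\epsilon/\log n\to\infty$, then $\mathcal N(\epsilon)$ lies between constant multiples of $(t/\epsilon)^{1/a}$ with probability tending to one.*

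In case (i), the root-$n$ rate thus extends to all iterates after order $\sqrt n$ steps, and no $o(\sqrt n)$ number of steps has this property. Moving a fixed start closer to the truth does not even improve the leading constant. Since $\hat\beta-\beta^*=O_p(n^{-1/2})$, as shown in Appendix 3, the same conclusions hold for the distance to $\hat\beta$.

## 4. Tuning and termination

The choice $\varrho=1.2$ lies in the slow phase whenever $f(0)<1.8$. The thresholding formula (9) of [2] corresponds to doubling the loss, and under that reading the condition is $f(0)<0.9$. The normal, mixed-variance normal and Cauchy laws used there satisfy both conditions.

Under the assumptions of Theorem 3.1, lowering $\varrho$ below $2f(0)/3$ improves the exponent. A change in the units of $y$ changes $f(0)$, so it too can change the exponent.

The stopping rule of [2] monitors, up to scaling, the two summands of $d^l$. By Theorem 3.2, a residual $\|d^l\|_n\le\epsilon$ certifies an error of order $\epsilon^{2/3}+n^{-1/2}$. The exponent $2/3$ cannot be raised, since in the slow phase some iterates have error of order $l^{-1}$ and residual $O_p(l^{-3/2})$. The tolerance that matches root-$n$ accuracy is therefore of order $n^{-3/4}$.

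## 5. Conclusion

For median regression under A1–A6, the local convergence exponent of ADMM before statistical accuracy is $\max\{1,\ 1/4+f(0)/(2\varrho)\}$. In the slow phase we have also found the exact constant.

The exact rate is proved only for symmetric errors, nearby starts and fixed dimension. Other quantile levels and distant starts are covered by the upper bound alone, as are sparse coefficients with $\lambda\asymp n^{-1/2}$. Composite quantile regression, a linearized $\beta$-step and a growing number of wavelets remain to be studied.

## Appendices

### Appendix 1. Notation and preliminaries

Let $P_n$ denote the average over $i$, and $\langle\cdot,\cdot\rangle_n$ the inner product of $\|\cdot\|_n$. With $\Sigma=X^{\mathrm T}X/n$, replace $x_i$ by $\Sigma^{-1/2}x_i$ and $\beta$ by $\Sigma^{1/2}\beta$. This preserves the fitted values and changes Euclidean norms by bounded factors. Hence we may assume that $P_nxx^{\mathrm T}=I$, so that

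$$
|w|\le\|w\|_X\le C|w|\qquad(w\in\mathbb C^p).
$$

Let $g$ be $\lambda\operatorname{pen}/\varrho$ in these coordinates. It is a seminorm with Lipschitz constant at most $C\lambda$.

Let $\Pi$ clip each coordinate to $[(\tau-1)/\varrho,\tau/\varrho]$, and set $v^{l+1}=y-X\beta^l+u^l-r^{l+1}$. Then (2) is equivalent to

$$
v^{l+1}=\Pi(y-X\beta^l+u^l),\quad u^{l+1}=v^{l+1}-X(\beta^{l+1}-\beta^l),\quad s^{l+1}:=P_nxu^{l+1}\in\partial g(\beta^{l+1}).\tag{3}
$$

Put $\Delta^l=\beta^l-\beta^*$, $\Delta^{-1}=\Delta^0$, $b^l=2\Delta^l-\Delta^{l-1}$ and $v^0=0$. Eliminating $u$ gives

$$
v^l=\Pi(v^{l-1}+\varepsilon-Xb^{l-1}),\qquad \Delta^l=\Delta^{l-1}+P_nxv^l-s^l.\tag{4}
$$

We use one probability inequality [17, Sections 4 and 7]. For independent observations, not necessarily identically distributed, and a pointwise measurable VC-subgraph class with envelope $\bar\phi$,

$$
E\sup_\phi|P_n\phi-EP_n\phi|^2\le Cn^{-1}EP_n\bar\phi^2,\tag{5}
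$$

where $C$ depends only on the VC index. Every subgraph below is a Boolean combination of boundedly many polynomial inequalities of degree at most two. The indices are therefore bounded in terms of $p$.

Let $D_n$ be the supremum of $|P_n\phi-EP_n\phi|$ over the functions $1\{x\in\mathcal B,\ \varepsilon\le x^{\mathrm T}w+w_0\}$, with $\mathcal B$ a ball, and over their products with a coordinate of $x$. By (5), $ED_n\le Cn^{-1/2}$.

### Appendix 2. Proof of Theorem 3.1

Put $\kappa=1/(2\varrho)$ and $L=2L_n$. We choose, in this order, small constants $\sigma$ and $\delta_0$, a large integer $L_0$ and a small $t_0$. Then we take $n$ large. The constants $C$ and $O(\cdot)$ depend on none of these choices.

If $\lambda=O(1/n)$, set $s=0$. Otherwise $g$ is linear in a fixed neighbourhood of $\beta^*$, with gradient $s$, and we study (4) with $s^l$ replaced by $s$. We shall prove that $|\Delta^l|\le C\sigma$ for $l\le L$. The modified sequence therefore stays in that neighbourhood, satisfies (3), and is the ADMM sequence. In both cases $s^l=s+O(1/n)$ and $|s|\le Cn^{-1/2}$.

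**Step 1. The sampling error.** Let

$$
\Psi_l(S)=P_nx\,\Pi(l\varepsilon-x^{\mathrm T}S),\qquad \Psi_l^\circ=\Psi_l-E\Psi_l,\qquad h_l=\Pr(|\varepsilon_1|\le\kappa/l).
$$

The function $w\mapsto E\Pi(l\varepsilon_1-w)$ has value $0$ and derivative $-h_l$ at zero. By symmetry, its second derivative is

$$
l^{-1}\{f((\kappa-w)/l)-f((\kappa+w)/l)\}=O(|w|/l^2).
$$

Thus

$$
E\Psi_l(S)=-h_lS+O(|S|^3/l^2).\tag{6}
$$

Define $\zeta_1=|s|+\sup_{|S|\le1}|\Psi_1^\circ(S)|$ and, for $l\ge2$,

$$
\zeta_l=\sup\big\{|\Psi_l^\circ(S')-\Psi_{l-1}^\circ(S)|:\ |S|,|S'|\le1,\ |S'-S|\le21\kappa/l\big\}.
$$

The two clipped terms agree when $|\varepsilon|>C/l$, and otherwise differ by at most $C/l$. So (5) gives $E\zeta_l^2\le C/(nl^3)$.

Put $\bar\zeta=\sum_{l\le L}\zeta_l$ and $\omega_l=l^{3/2}\zeta_l+\bar\zeta+n^{-1/2}$. Then $E\omega_l\le Cn^{-1/2}$ and $E\max_{l\le L}l^4\zeta_l^2\le CL^2/n$. With $e_n=(L/\sqrt n)^{1/2}\to0$, the event

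$$
\sum_{l\le L}\omega_l+\max_{l\le L}l^2\zeta_l+LD_n\le e_n\tag{7}
$$

has probability tending to one. We work on this event, with all indices at most $L$. Note that $\bar\zeta\le e_n/L$, and write $\alpha_l=l^{-1/2}+e_n$.

**Step 2. State variables.** Set

$$
U^l=\sum_{k=1}^l\Delta^k,\qquad S^l=\sum_{k=0}^{l-1}b^k=U^{l-1}+\Delta^{l-1},\qquad \chi_l=\Psi_l^\circ(S^l)-s,\qquad\chi_0=0.
$$

Since $0<h_l<1$, we can write $h_l=\sin^2\theta_l$ with $0<\theta_l<\pi/2$. Because $f$ is Lipschitz,

$$
h_l=\frac cl+O(l^{-2}),\qquad h_{l-1}-h_l=\frac c{l^2}+O(l^{-3}),\qquad \theta_l=\sqrt{c/l}+O(l^{-3/2}).\tag{8}
$$

We remove the drift caused by sampling by defining

$$
\tilde\Delta^l=\Delta^l-\chi_l/c,\qquad\tilde U^l=U^l-l\chi_l/c,\qquad Z_l=\tilde\Delta^l+\mathrm i\tan\theta_l\,\tilde U^l,\qquad Z_0=\Delta^0.
$$

Let $H_l$ be the statement that $|Z_k|\le\min(2\kappa/k,\ \sigma/\sqrt k)$ for $1\le k\le l$. Under $H_{l-1}$, all $1\le k\le l$ satisfy

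$$
|S^k|\le C\sqrt k|Z_{k-1}|+Ck\bar\zeta\le C'\min(\sigma,\alpha_k),\qquad |b^{k-1}|\le\frac{21\kappa}k,\qquad|\chi_k-\chi_{k-1}|\le\zeta_k.\tag{9}
$$

This follows by induction on $k$. The last bound at earlier indices gives $|\chi_j|\le\bar\zeta$, and hence $|\Delta^j|\le3\kappa/j$, for $1\le j<k$. Together with

$$
S^k=\tilde U^{k-1}+\tilde\Delta^{k-1}+k\chi_{k-1}/c,
$$

this yields the first two bounds, which in turn yield the third. The same identity and (7) give

$$
|S^l-S^k|\le Ck^{-1/2}+Ce_n(l-k)/k.\tag{10}
$$

We take $\sigma$ small enough that $\|S^k\|_X\le\min(1,\kappa/4)$.

**Step 3. The memory of the multipliers.** Put $\bar x_i=\operatorname{sgn}(\varepsilon_i)x_i$ and

$$
\xi_i^k=k|\varepsilon_i|-\bar x_i^{\mathrm T}S^k,\qquad Q_i^l=\max_{1\le k\le l}(\xi_i^k-\kappa)_+-(\xi_i^l-\kappa)_+\ \ge0.
$$

**Lemma 1:** *Under $H_{l-1}$,*

$$
v_i^l=\Pi(l\varepsilon_i-x_i^{\mathrm T}S^l)-\operatorname{sgn}(\varepsilon_i)Q_i^l.
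$$

*If $Q_i^l>0$, then $Q_i^l\le Cl^{-1/2}$, and some $j$ with $1\le j<l\le j+C\sqrt j$ satisfies*

$$
j\|b^j\|_X>3\kappa/4,\qquad \kappa-C\alpha_l\le l|\varepsilon_i|\le l\|b^j\|_X\le C.
$$

**Proof:** By symmetry take $\varepsilon_i>0$, and drop the index $i$. If the recursion for $v$ is clipped only from above, its solution is $\xi^l-\max_{k\le l}(\xi^k-\kappa)_+$. This never falls below $-\kappa/4$, since $\xi^l\ge-\kappa/4$ and $\xi^l-\xi^k\ge-\kappa/2$. The lower clip is therefore inactive, which proves the formula.

If $Q^l>0$, a maximizing index $k<l$ has $\xi^k>\max(\kappa,\xi^l)$. Hence

$$
k\varepsilon>\kappa-\|S^k\|_X\ge3\kappa/4,\qquad (l-k)\varepsilon<x^{\mathrm T}(S^l-S^k)=\sum_{j=k}^{l-1}x^{\mathrm T}b^j.
$$

By (10), these inequalities force $l-k\le C\sqrt k$. They also give $\varepsilon<\|b^j\|_X$ for some $k\le j<l$. The remaining claims follow from (9) and $Q^l\le\xi^k-\xi^l\le C(l-k)/k$. ■

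Let $\mu_l=l^{3/2}P_nQ^l$. Lemma 1 and $D_n\le e_n/l$ imply, for $w\ge0$,

$$
P_n\{Q^l>0\}\le C/l,\qquad P_n\{Q^l>0,\ l|\varepsilon|\le\kappa+w\}\le C(w+\alpha_l)/l.\tag{11}
$$

By the Cauchy–Schwarz inequality and the bound on $Q_i^l$,

$$
\mu_l^2\le Cl^2\|Q^l\|_n^2\le C'\mu_l\le C''.\tag{12}
$$

**Step 4. A damped rotation.** Under $H_{l-1}$, substitute Lemma 1, (6), (8) and (9) into (4). This gives

$$
\begin{aligned}
\tilde\Delta^l&=\tilde\Delta^{l-1}-h_l(\tilde U^{l-1}+\tilde\Delta^{l-1})-P_n\bar xQ^l+O\big(\sigma^2l^{-3/2}|Z_{l-1}|+\omega_l/l\big),\\
\tilde U^l&=\tilde U^{l-1}+\tilde\Delta^l-(l-1)(\chi_l-\chi_{l-1})/c.
\end{aligned}
$$

In the first line, the terms involving $\chi$ combine to

$$
(1-1/c)(\chi_l-\chi_{l-1})+(1-lh_l/c)\chi_{l-1}=O(\omega_l/l).
$$

Let $\nu_1=0$, and for $l\ge2$ let

$$
\nu_l=\frac12\Big(1-\frac{\tan\theta_l}{\tan\theta_{l-1}}\Big)=\frac1{4l}+O(l^{-2}).
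$$

Define the invertible real-linear map $A_lZ=\cos\theta_l\,e^{\mathrm i\theta_l}\{(1-\nu_l)Z+\nu_l\bar Z\}$. The two recursions become

$$
Z_l=A_lZ_{l-1}-(1+\mathrm i\tan\theta_l)P_n\bar xQ^l+O\big(\sigma^2l^{-3/2}|Z_{l-1}|+\omega_l/l\big).\tag{13}
$$

To remove the conjugate term, put $B_lZ=Z+k_l\bar Z$ with $k_l=-\mathrm i/(8\sqrt{cl})$. Up to $O(l^{-3/2})$, the coefficient of $Z$ in $B_lA_lZ$ is $(1-a/l)e^{\mathrm i\theta_l}$. To the same order, the coefficient of $\bar Z$ is $1/(4l)+k_l(1-\mathrm i\theta_l)$, which equals $k_l(1+\mathrm i\theta_l)$. Therefore

$$
B_lA_l=(1-a/l)e^{\mathrm i\theta_l}B_{l-1}+O(l^{-3/2}),\qquad B_l=I+O(l^{-1/2}).\tag{14}
$$

The errors $O(l^{-3/2})$ are summable, so uniformly in $0\le k\le l$,

$$
|A_l\cdots A_{k+1}Z|\asymp\Big(\frac{k+1}{l+1}\Big)^a|Z|.\tag{15}
$$

Since $\Delta^0$ is real, $A_l\cdots A_1\Delta^0=\gamma_l\Delta^0$ for a complex scalar $\gamma_l$. It satisfies $|\gamma_l|\asymp l^{-a}$ and $\gamma_l=e^{\mathrm i\theta_l}\gamma_{l-1}\{1+O(1/l)\}$.

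**Step 5. The stage without memory, and part (ii).** Suppose that $H_{l-1}$ holds and $Q^k=0$ for $k\le l$. Put

$$
Y_l=\sum_{k\le l}(k/l)^a\,\omega_k/k,\qquad \mathcal Z_l=\max_{0\le k\le l}(k+1)^a|Z_k|.
$$

By (13) and (15), $\mathcal Z_l\le Ct+C\sigma^2\mathcal Z_l+Cl^aY_l$. For small $\sigma$ the middle term can be absorbed. Applying (13) and (15) again gives

$$
|Z_l-\gamma_l\Delta^0|\le C(\sigma^2t\,l^{-a}+Y_l).\tag{16}
$$

If $a\ge1$, then $lY_l\le e_n$, and so $l|Z_l|\le C(t+e_n)$. If $a<1$ and $l\le L_0$, then $l|Z_l|\le CL_0(t+e_n)$. In either case, for small $t_0$ and large $n$, we obtain $H_l$ and $j\|b^j\|_X\le3\kappa/4$ for all $j\le l$. Lemma 1 then gives $Q^{l+1}=0$. Since $Q^1=0$, induction proves (16) up to $L$ when $a\ge1$, and up to $L_0$ when $a<1$.

Let $\varphi_l=\sum_{k\le l}\theta_k$. By (8), this phase advances by $2\pi+O(l^{-1/2})$ over the period $[l,l+T_l]$, in steps of order $l^{-1/2}$. For large $l$, the maximum of $|\operatorname{Re}\gamma_k|$ over that period is therefore of order $l^{-a}$.

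We have $\Delta^k=\operatorname{Re}Z_k+O(\bar\zeta)$. Thus (16), with $\sigma$ small, proves part (ii) with $Y=C\sum_{k\le L}\omega_k/k$, whose mean is $O(n^{-1/2}\log n)$.

**Step 6. An energy inequality.** From now on $a<1$. Put $V_l=le^{-\mathrm i\varphi_l}B_lZ_l$. For $l\ge L_0/2$ and under $H_{l-1}$, (13) and (14) give

$$
V_l=\Big(1+\frac{1-a}l\Big)V_{l-1}-le^{-\mathrm i\varphi_l}P_n\bar xQ^l+O\big(l^{-3/2}|V_{l-1}|+\mu_l/l+\omega_l\big).\tag{17}
$$

In particular, $V_l$ is bounded, and

$$
|V_l-V_{l-1}|\le C(\mu_ll^{-1/2}+l^{-1}+\omega_l),\tag{18}
$$

$$
l\Delta^l=\operatorname{Re}(e^{\mathrm i\varphi_l}V_l)+O(\alpha_l),\qquad lb^{l-1}=\operatorname{Re}(e^{\mathrm i\varphi_l}V_{l-1})+O(\alpha_l).\tag{19}
$$

Define

$$
\mathcal K=\{V\in\mathbb C^p:\|V\|_X\le\kappa\},\qquad \mathcal L_l=\operatorname{dist}(V_l,\mathcal K)^2+l^2\|Q^l\|_n^2.
$$

By Step 5, $\mathcal L_l=0$ for $l\le L_0$, and $\|V_{L_0}\|_X$ is at least a positive number independent of $n$.

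**Lemma 2:** *For $l>L_0$ and under $H_{l-1}$,*

$$
\mathcal L_l\le\mathcal L_{l-1}+l^{-1/2}(C\alpha_l-\mu_l^2/C)+C\omega_l.
$$

**Proof:** Let $V'$ be the point of $\mathcal K$ nearest to $V_{l-1}$, and expand $|V_l-V'|^2$ using (17). Since $|\bar x_i^{\mathrm T}V'|\le\kappa$, (19) gives

$$
\operatorname{dist}(V_l,\mathcal K)^2-\operatorname{dist}(V_{l-1},\mathcal K)^2\le-2lP_nQ^l(l\bar x^{\mathrm T}b^{l-1}-\kappa)+C\alpha_ll^{-1/2}+C\omega_l.
$$

Next, $(Q_i^l)^2-(Q_i^{l-1})^2\le2Q_i^l(Q_i^l-Q_i^{l-1})$. If $Q_i^l>0$, the running maximum did not change at step $l$, so

$$
Q_i^l-Q_i^{l-1}=(\xi_i^{l-1}-\kappa)_+-(\xi_i^l-\kappa)_+.
$$

This equals $\bar x_i^{\mathrm T}b^{l-1}-|\varepsilon_i|$ when $l|\varepsilon_i|>\kappa+C\alpha_l$. For the other indices with $Q_i^l>0$ it differs from that value by $O(1/l)$, and by (11) these form a fraction $O(\alpha_l/l)$. Using also (12), we get

$$
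l^2\|Q^l\|_n^2-(l-1)^2\|Q^{l-1}\|_n^2\le2lP_nQ^l(l\bar x^{\mathrm T}b^{l-1}-l|\varepsilon|)+C\alpha_ll^{-1/2}.
$$

When the two bounds are added, the terms in $b^{l-1}$ cancel and leave $-2lP_nQ^l(l|\varepsilon|-\kappa)$. By Lemma 1 and (11), for every $w\ge0$,

$$
l^{3/2}P_nQ^l(l|\varepsilon|-\kappa)\ge w\{\mu_l-C_1(w+\alpha_l)\}-C\alpha_l.
$$

Taking $w=\mu_l/(2C_1)$ completes the proof. ■

**Step 7. The upper bound in part (i).**

**Lemma 3:** *For each $\delta>0$ there is $c_\delta>0$ such that the following holds when $k\ge L_0$ and both $k$ and $n$ are large in terms of $\delta$. If $H_{k+T_k}$ holds and $\mathcal L_l\ge\delta$ throughout $[k,k+T_k]$, then $\mathcal L_{k+T_k}\le\mathcal L_k-c_\delta$.*

**Proof:** Let $\bar\mu$ be the average of $\mu_l$ over $(k,k+T_k]$. By Lemma 2 and the Cauchy–Schwarz inequality, it suffices to bound $\bar\mu$ below by a positive function of $\delta$. We may therefore suppose that $\bar\mu$ is small in terms of $\delta$.

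By (12), some $l$ in the period then has $\operatorname{dist}(V_l,\mathcal K)^2\ge\delta/2$. Scaling towards zero shows that $\operatorname{dist}(V,\mathcal K)\le(\|V\|_X-\kappa)_+$. Hence some row $x_0$ has $|x_0^{\mathrm T}V_l|\ge\kappa+8d$, where $8d=\sqrt{\delta/2}$.

By (18), $V$ varies by at most $C(\bar\mu+\alpha_k)$ over the period, while the phase makes a full turn up to $O(k^{-1/2})$. By (19), there are $d'>0$, depending only on $\delta$, and a run of at least $d'\sqrt k$ consecutive indices $j$ in the period such that

$$
j\,x_i^{\mathrm T}b^{j-1}\ge\kappa+4d\qquad\text{whenever }|x_i-x_0|\le d'.
$$

Among these rows, keep those with $\kappa+d<k\varepsilon_i\le\kappa+2d$. By A6 and (7), they form at least a fraction $d''/k$ of the sample, where $d''>0$ depends only on $\delta$.

For each of them, $\xi_i^j>\kappa$ throughout the period, and $\xi_i^j-\xi_i^{j-1}\le-d/k$ along the run. On the second half of the run we thus have $Q_i^j\ge dd'/(2\sqrt k)$, and so $\mu_j\ge dd'd''/2$. This gives the required lower bound on $\bar\mu$. ■

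Divide $[L_0,L]$ into consecutive periods. By Lemma 2, $\mathcal L$ rises by at most $C\alpha_k$ within the period starting at $k$. Suppose $C\alpha_k\le\delta$ and Lemma 3 applies. If a period starts with $\mathcal L\le2\delta$, then $\mathcal L\le3\delta$ throughout it. Also $\mathcal L\le2\delta$ at its end, because $\mathcal L$ either dips below $\delta$ or decreases by Lemma 3.

Use this first with $\delta=\delta_0$, where $\sqrt{3\delta_0}\le\kappa/2$. Whenever $\mathcal L_l\le3\delta_0$ we have $|V_l|\le3\kappa/2$, which extends $H_{l-1}$ to $H_l$ because $L_0$ is large. Induction gives $H_L$, and $\mathcal L_l\le3\delta_0$ for all $l\le L$.

Now take any $\delta<\delta_0$. By Lemma 3, $\mathcal L$ dips below $\delta$ within a bounded number of periods after that lemma becomes applicable. Hence there is $l_\delta$, independent of $n$, such that for large $n$,

$$
\mathcal L_l\le3\delta\quad\text{and so}\quad\|V_l\|_X\le\kappa+C\sqrt\delta\qquad(l_\delta\le l\le L).\tag{20}
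$$

**Step 8. The lower bound in part (i).** Let $l>L_0$. Suppose that $\alpha_l\le\sqrt\delta$ and that $\mathcal L_j\le3\delta$ for $l/2\le j\le l$. By (12) and (18), $V$ varies by $O(\sqrt\delta)$ over the $O(\sqrt l)$ steps preceding $l$.

If $Q^l\ne0$, Lemma 1 and (19) then give $\|V_l\|_X\ge\kappa-C_2\sqrt\delta$. If $Q^l=0$, the memory terms in (17) vanish. In either case,

$$
\|V_l\|_X\ge\min\Big\{\kappa-C_2\sqrt\delta,\ \Big(1+\frac{1-a}{2l}\Big)\|V_{l-1}\|_X-C\omega_l\Big\}.\tag{21}
$$

Choose $\delta_0$ so that also $C_2\sqrt{\delta_0}\le\kappa/2$. With $\delta=\delta_0$, (21) holds for every $l>L_0$. Since $\sum_l\omega_l\le e_n$, it keeps $\|V_l\|_X$ above a positive number independent of $n$.

For any smaller $\delta$, (20) shows that (21) holds beyond an index independent of $n$. The product of the factors $1+(1-a)/(2l)$ diverges. So $\|V_l\|_X$ reaches $\kappa-C_2\sqrt\delta$ after a bounded number of further steps, and afterwards never falls below $\kappa-C_2\sqrt\delta-Ce_n$.

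As $\delta$ is arbitrary, $\|V_l\|_X\to\kappa$ uniformly over $l_n\le l\le L$. By (12), (18) and (20), $V$ varies by $o(1)$ over each period in this range. The phase makes a full turn up to $o(1)$, so (19) gives $lM_l\to\kappa=1/(2\varrho)$ uniformly over $l_n\le l\le L_n$. ■

### Appendix 3. Proof of Theorem 3.2

We work on the event $D_n\le Kn^{-1/2}$, with $K$ large enough to give the required probability. Constants may now depend on $K$ and $\beta^0$.

**Step 1. Monotonicity.** For $l\ge1$ put $w^l=X\beta^l+u^l=X\beta^{l-1}+v^l$, so that

$$
d^l=w^{l+1}-w^l=v^{l+1}-u^l=\varepsilon-X\Delta^l-r^{l+1}.
$$

The $\beta$-step has the form $X\beta^l=Jw^l$ for a proximal map $J$. By (3), $w^{l+1}=\mathcal Tw^l$, where $\mathcal Tw=Jw+\Pi(y+w-2Jw)$. This is the Douglas–Rachford form of ADMM [18]. The map

$$
2\mathcal Tw-w=y+(2\Pi-I)\{y-(2J-I)w\}
$$

is nonexpansive, so $\mathcal T$ is firmly nonexpansive. Therefore

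$$
\|d^l\|_n^2+\|d^l-d^{l-1}\|_n^2\le\|d^{l-1}\|_n^2\qquad(l\ge2).\tag{22}
$$

**Step 2. An error bound.** Let $\psi(e)=(\tau-1\{e\le0\})/\varrho$ and $G_l=P_n\varepsilon\{\psi(\varepsilon)-v^{l+1}\}$. We claim that, for a small constant $A_0$ and $n^{-1/2}\le A\le A_0$,

$$
\|d^l\|_n^2\le A^3\quad\Longrightarrow\quad|\Delta^l|\le CA\ \text{ and }\ 0\le G_l\le CA^2.\tag{23}
$$

Put $e=\varepsilon-X\Delta^l$. Since $v_i^{l+1}\in\partial\rho_\tau(r_i^{l+1})/\varrho$, we have $v_i^{l+1}=\psi(e_i)$ unless $|e_i|\le|d_i^l|$. The exceptions form a fraction at most

$$
P_n\{|e|\le A\}+\|d^l\|_n^2/A^2\le CA.
$$

Also $|P_nxv^{l+1}|=|P_nxd^l+s^l|\le CA$. The bound on $D_n$ now gives

$$
\big|P_nx\{F(x^{\mathrm T}\Delta^l)-F(0)\}\big|\le CA.
$$

Taking the inner product with $\Delta^l$ and using A1 shows that the left side is at least $\min(|\Delta^l|,1)/C$. This proves $|\Delta^l|\le CA$.

Each summand of $G_l$ lies in $[0,|\varepsilon_i|/\varrho]$ and vanishes unless $|\varepsilon_i|\le CA+|d_i^l|$. The indices with $|d_i^l|\le A$ contribute $O(A^2)$. The others contribute $O(\|d^l\|_n^2/A)=O(A^2)$. This proves (23).

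The optimality conditions for (1) give a fixed point $\hat w=X\hat\beta+\hat v$ of $\mathcal T$, with $\hat v$ in the range of $\Pi$. The argument for (23), applied at this point, gives $|\hat\beta-\beta^*|\le Cn^{-1/2}$. Hence $\|w^1-\hat w\|_n\le C$, and firm nonexpansiveness yields

$$
|\Delta^l|\le C,\qquad\|d^l\|_n^2\le C/l.\tag{24}
$$

**Step 3. Decay of the residual.** For $l\ge2$ let $q=v^{l+1}-v^l$. Then

$$
q=d^l-X(\Delta^l-\Delta^{l-1})=(d^l-d^{l-1})+(u^l-u^{l-1}).
$$

We have $\langle q,r^{l+1}\rangle_n\ge0$, because $v^{l+1}$ maximizes $\langle\cdot,r^{l+1}\rangle_n$ over the range of $\Pi$. We also have $(s^l-s^{l-1})^{\mathrm T}\beta^l\ge0$, because $g$ is a seminorm. Thus

$$
\langle q,d^l\rangle_n\le\langle q,\varepsilon-X\Delta^l\rangle_n\le G_{l-1}-G_l-\langle X\Delta^l,d^l-d^{l-1}\rangle_n+(s^l-s^{l-1})^{\mathrm T}\beta^*.
$$

Define $\Phi_l=G_l+g(\beta^*)-(s^l)^{\mathrm T}\beta^*-\langle X\Delta^l,d^l\rangle_n$. Adding $\langle X(\Delta^l-\Delta^{l-1}),d^l\rangle_n$ to both sides gives

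$$
\|d^l\|_n^2\le\Phi_{l-1}-\Phi_l-\langle X(\Delta^l+\Delta^{l-1}),d^l-d^{l-1}\rangle_n.\tag{25}
$$

Suppose that $\|d^k\|_n^2\le A^3$ with $n^{-1/2}\le A\le A_0$. Note that

$$
g(\beta^*)-(s^l)^{\mathrm T}\beta^*=g(\beta^*)-g(\beta^l)+(s^l)^{\mathrm T}\Delta^l=O(\lambda|\Delta^l|).
$$

By (22) and (23), $|\Phi_l|\le CA^2$ for all $l\ge k$. Sum (25) over $k<l\le k+N$, and use (22) and the Cauchy–Schwarz inequality:

$$
N\|d^{k+N}\|_n^2\le CA^2+CA\sqrt N\,A^{3/2}.
$$

If $N$ is a large constant multiple of $1/A$, this gives $\|d^{k+N}\|_n^2\le(A/2)^3$.

By (24), the level $A_0$ is reached in a bounded number of steps. Repeated halving then gives $\|d^l\|_n^2\le A^3$ whenever $n^{-1/2}\le A\le A_0$ and $l\ge C/A$. Together with (23) and (24), this proves both inequalities. ■

### Appendix 4. Proof of Corollary 3.3

Choose $L_n=o(\sqrt n)$ with $\epsilon L_n\to\infty$, and let $l_n\to\infty$ slowly. By Theorem 3.2, the errors beyond step $L_n$ are uniformly $o_p(\epsilon)$.

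In case (i), fix $\delta\in(0,1)$. By Theorem 3.1, with probability tending to one, $M_l>\epsilon$ at $l=\lfloor(1-\delta)/(2\varrho\epsilon)\rfloor$, while $M_l\le\epsilon$ for $(1+\delta)/(2\varrho\epsilon)\le l\le L_n$. This proves the first claim.

In case (ii), $Y=o_p(\epsilon)$. The same argument applies at a small and a large constant multiple of $(t/\epsilon)^{1/a}$. ■
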